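\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\def\BV{{\rm BV}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\argmin{\mathop{\rm argmin}}
\def\avg{\operatorname{avg}}
\def\Div{{\rm div}\,}
\def\e{\epsilon}

\title{Multiscale $(L_2,\BV)$ Decompositions\\ and Smoothness Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a function $f$ on $\R^d$, consider the minimizers
\[u_t:=\argmin_u~\{\tfrac12\|f-u\|_{L_2}^2+t|u|_{\BV}\}\]
and the details $w_k:=u_{t_k}-u_{t_{k-1}}$, where $t_k=t_0r^k$ and $0<r<1$. We prove that the amplitudes of these nonlinear details determine the Besov and Triebel--Lizorkin norms of $f$. For instance, if $1<p,q<\infty$ and $s>-1$, then
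\[\|f\|_{\dot F^s_{p,q}}\approx\Big\|\Big(\sum_k t_k^{-sq}|w_k|^{(1+s)q}\Big)^{1/q}\Big\|_{L_p}\]
holds for all $f\in L_p$ if and only if $\max(\frac1p,\frac1q)-1<s<\min(\frac1p,\frac1q)$. For Besov spaces the exact range is $\frac1p-1<s<\frac1p$. In these ranges $\sum w_k$ converges unconditionally to $f$. The characterization extends to the hierarchical decomposition of Tadmor, Nezzar and Vese and to the Bregman iteration when $r$ is small. For the hierarchical decomposition in $\dot H^s$, $0<s<\frac12$, it holds for every $r$.
\end{abstract}

\section{Introduction: Reading Smoothness from Details}

A wavelet expansion is useful largely because the sizes of its terms tell how smooth the function is. In image processing one often prefers expansions produced by minimization, since they respect edges. Their building block is the operator of Rudin, Osher and Fatemi \cite{ROF},
\begin{equation}\label{ROF}
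R_tf:=\argmin_{u\in L_2}~\{\tfrac12\|f-u\|^2_{L_2}+t|u|_{\BV}\},
\end{equation}
which realizes the K-functional of the pair $(L_2,\BV)$.

Wang \cite{Wang} asks for a description in classical terms of the spaces attached to such a pair, and for the multiscale decompositions $f=\sum w_k$ that its minimizers generate. Three decompositions are listed there: the telescoping one, the hierarchical one of Tadmor, Nezzar and Vese \cite{TNV}, and the Bregman iteration of Osher et al.\ \cite{Osher}. Wang proves that the hierarchical one converges in $L_2$ for every $f\in L_2$. We take up the following problems:
\begin{description}
\item[(i)~~] Determine which smoothness norms of $f$ can be computed from the sizes of the $w_k$.
\item[(ii)~] Prove that $\sum w_k$ converges unconditionally in these norms.
\item[(iii)] Treat all three decompositions by one method.
\end{description}

The map $f\mapsto w_k$ is nonlinear, and $w_k$ has no definite frequency. A bump of height $a$ and width $\ell$ disappears from $R_tf$ when $t$ is about $a\ell$, so a single detail mixes low wide bumps with tall narrow ones. This suggests giving $w_k$ the frequency $|w_k(x)|/t_k$ at the point $x$. Our main result, Theorem \ref{th:main}, says that the details, regrouped by this frequency, can replace the wavelet coefficients in the Besov and Triebel--Lizorkin norms. This holds in every dimension. The range of indices is sharp, and it is the range in which the Haar system is an unconditional basis. One consequence is
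\[\iint\frac{|f(x)-f(y)|^p}{|x-y|^{d+sp}}\,dx\,dy\approx\int_0^\infty t^{-sp}\,\|f-R_tf\|_{L_{p+sp}}^{p+sp}\,\frac{dt}{t},\qquad 0<s<\frac1p.\]

The paper is organized as follows:
\begin{description}
\item[Section 2:] Smoothness spaces, wavelets and two estimates for sequences.
\item[Section 3:] Local estimates for $R_t$. The key result is Theorem \ref{th:leak}: the wavelet coefficients of $R_tf$ whose height times width is much less than $t$ have small norm, even after summing over a geometric sequence of values of $t$.
\item[Section 4:] The characterization for the three decompositions, and its relation to earlier work.
\item[Section 5:] Examples showing that the range is sharp.
\end{description}

\section{The Spaces $\dot B^s_{p,q}$, $\dot F^s_{p,q}$ and Wavelets}

We work on $\R^d$, $d\ge1$, with $1<p,q<\infty$, and use this notation:
\begin{itemize}
\item $|u|_{\BV}:=|Du|(\R^d)$, and $p'$ is the exponent dual to $p$.
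\item $\|v\|_G:=\inf\{\|\zeta\|_{L_\infty}:v=\Div\zeta\}$ is Meyer's norm \cite{Meyer}.
\item $\D_j$ is the set of dyadic cubes of side $2^{-j}$.
\item $\avg_Eh$ is the mean of $h$ over $E$.
\item $\langle h\rangle_Q:=\int h\,\xi_Q$, where $\xi_Q$ is a fixed smooth bump rescaled to have support in $Q$ and integral one.
\item $\M_mh:=(\M|h|^m)^{1/m}$, where $\M$ is the uncentered maximal operator over cubes.
\item A family $A=(A_Q)$ of numbers in $[0,\infty]$ is identified with the sequence of functions $A_j:=\sum_{Q\in\D_j}A_Q\chi_Q$.
\end{itemize}

\begin{definition}[Smoothness Spaces]
Let $\varphi$ be a radial Schwartz function such that $\hat\varphi$ has compact support away from the origin and does not vanish for $\frac12\le|\xi|\le2$. With $\varphi_\tau:=\tau^{-d}\varphi(\cdot/\tau)$, set
\[\|f\|_{\dot B^s_{p,q}}:=\Big(\int_0^\infty\frac{\|\varphi_\tau*f\|_{L_p}^q}{\tau^{sq}}\frac{d\tau}\tau\Big)^{1/q},\quad
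\|f\|_{\dot F^s_{p,q}}:=\Big\|\Big(\int_0^\infty\frac{|\varphi_\tau*f|^q}{\tau^{sq}}\frac{d\tau}\tau\Big)^{1/q}\Big\|_{L_p}.\]
The letter $Z$ denotes one of these two spaces. For a sequence $F=(F_j)_{j\in\Z}$ of nonnegative functions we put, respectively,
\begin{equation}\label{seq}
\|F\|_z:=\Big(\sum_j\|2^{js}F_j\|_{L_p}^q\Big)^{1/q},\qquad
\|F\|_z:=\Big\|\Big(\sum_j(2^{js}F_j)^q\Big)^{1/q}\Big\|_{L_p}.
\end{equation}
\end{definition}

Fix a sufficiently smooth, compactly supported, orthogonal tensor product wavelet basis, normalized in $L_\infty$. Let $Q^*$ be the open concentric dilate of $Q$ by a fixed large factor. Each of the $2^d-1$ wavelets attached to $Q\in\D_j$ is the divergence of a field supported in $Q^*$ and bounded by $C2^{-j}$. Let $a_Q(h)$ be the sum of the absolute values of the coefficients of $h$ attached to $Q$. Then, for every constant $c$,
\begin{equation}\label{coef}
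a_Q(h)\le C\min\Big\{\avg_{Q^*}|h-c|,~~2^j\|h\|_G,~~2^{-j}\frac{|Dh|(Q^*)}{|Q|}\Big\}.
\end{equation}

\begin{theorem}\label{th:wav}
For $h\in L_p$, the wavelet series of $h$ converges unconditionally in $L_p$, and $\|h\|_Z\approx\|a(h)\|_z$, whether or not these quantities are finite.
\end{theorem}
\begin{proof}
See \cite{FJW,Kyriazis}.
\end{proof}

Put $p_-=p_+=p$ if $Z=\dot B^s_{p,q}$. Put $p_-=\min(p,q)$ and $p_+=\max(p,q)$ if $Z=\dot F^s_{p,q}$. Until Section 5 we assume
\begin{equation}\label{range}
\frac1{p_-}-1<s<\frac1{p_+}.
\end{equation}
We can then fix $1<m<p_-$ and numbers $\kappa,b,s_0,s_1,\eta,\vartheta$ with
\begin{gather*}
-1/m'<-\kappa<s_0<\min(s,0),\qquad \max(s,0)<s_1<b<1/p_+,\\
0<\vartheta<\eta<\min\{1/m',~(1-b)/2,~b-s_1\}.
\end{gather*}

One argument will require truncating the weight $2^{js}$. We therefore write $\|F\|$ for the norm (\ref{seq}) with $2^{js}$ replaced by any weight $\sigma_j>0$ such that
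\begin{equation}\label{weight}
2^{s_0}\le\sigma_{j+1}/\sigma_j\le2^{s_1}.
\end{equation}
Constants in Sections 2 and 3 depend only on $d,p,q$, the fixed basis and bump, and the numbers above. In particular they do not depend on $\sigma$. For $\nu\ge0$ we have
\begin{equation}\label{shift}
\|(F_{j-\nu})_j\|\le2^{\nu s_1}\|F\|,\qquad\|(F_{j+\nu})_j\|\le2^{-\nu s_0}\|F\|.
\end{equation}
Finally, for $Q\in\D_j$ define
\[(TF)_Q:=\sum_{i\in\Z}\min\{2^{b(i-j)},2^{\kappa(j-i)}\}\inf_Q\M_mF_i.\]

\begin{lemma}\label{lem:seq}~
\begin{enumerate}
\item $\|TF\|\le C\|F\|$.
\item If $H_j\ge0$ and $(\avg_QH_j^{1/b})^b\le B_Q$ for all $j$ and all $Q\in\D_j$, then $\|H\|\le C\|B\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $\M_m$ is bounded on $\ell_q(L_p)$ for $m<p$. By the Fefferman--Stein theorem \cite{FS} it is bounded on $L_p(\ell_q)$ for $m<\min(p,q)$. Together with (\ref{shift}), this gives 1.

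For $G_j\ge0$, H\"older's inequality on each cube gives $\int H_jG_j\le\int B_j\,\M_{1/(1-b)}G_j$. Since $1/(1-b)<(p_+)'$, statement 2 follows by duality from the same maximal theorems.
\end{proof}

\section{Decomposition for $(X,Y)=(L_2(\R^d),\BV(\R^d))$}

\subsection{A Local Energy Inequality}

For $h\in L_2$, the minimizer $u=R_th$ is characterized by
\begin{equation}\label{EL}
\int(h-u)\phi\le t|\phi|_{\BV}\quad\text{for all }\phi\in L_2,\quad\text{with equality for }\phi=u.
\end{equation}
Moreover $\|R_th-R_t\tilde h\|_{L_p}\le\|h-\tilde h\|_{L_p}$, so $R_t$ extends by continuity to $L_p$. For these facts see \cite{ACM,Meyer}.

\begin{lemma}\label{lem:energy}
Let $h\in L_p$ and $u=R_th$. Then $\|h-u\|_G\le t$, and $\|R_th\|_{L_p}\to0$ as $t\to\infty$. If $\omega\in C^1_0$ and $0\le\omega\le1$, then
\begin{equation}\label{energy}
t\int\omega\,|D\beta(u)|+\int\omega\,(u-h)\beta(u)\le t\int|\beta(u)||\nabla\omega|
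\end{equation}
for every bounded nondecreasing Lipschitz function $\beta$, and for every uniformly bounded pointwise limit of such functions.
\end{lemma}
\begin{proof}
For $\phi\in C^1_0$ the inequality in (\ref{EL}) passes to $h\in L_p$. The Hahn--Banach theorem then gives $\|h-u\|_G\le t$. The functions $\Div\zeta$ with $\zeta\in C_0^\infty$ are dense in $L_p$, and $R_t(\Div\zeta)=0$ for $t\ge\|\zeta\|_{L_\infty}$. This proves the second claim.

For (\ref{energy}), assume first that $h\in L_2$ and $0\le\beta'\le1$. Put $g=\beta(u)-\beta(0)$. The coarea formula gives $|u|_{\BV}=|g|_{\BV}+|u-g|_{\BV}$, so equality holds in (\ref{EL}) for $\phi=g$. Now use (\ref{EL}) for $\phi=g-\omega\beta(u)$, whose derivative is $(1-\omega)D\beta(u)-\beta(u)\nabla\omega$, and subtract. This gives (\ref{energy}). The general case follows by scaling $\beta$ and by lower semicontinuity of the first term.
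\end{proof}

\subsection{Definition of Control}

At scale $2^{-j}$, the natural amplitude for $R_t$ is $t2^j$. The next definition says when the data stay essentially below this amplitude near a cube.

\begin{definition}[Control]\label{def:control}
A family $A=(A_Q)$ \emph{controls} the pair $(h,t)$ if the following holds. Whenever $Q\in\D_j$ and $A_Q\le\lambda:=t2^j$, we can write $h=c_Q+g_Q+\Div\zeta_Q$ in $Q^*$, where $c_Q$ is a constant and
\[|\zeta_Q|\le t/2,\qquad\avg_{Q^*}(|g_Q|-\lambda)_+\le\lambda^{1-m}A_Q^m.\]
\end{definition}

If $A$ controls $(h,t)$, then so does every larger family.

\begin{lemma}\label{lem:control}
There is a constant $C_0$ such that, for $h\in L_p$ and $t>0$, the family $C_0TF$ controls $(h,t)$, where
\[F_j=F_j(h,t):=\min\{a_j(h),~a_j(h)^{1-\vartheta}(t2^j)^\vartheta\}.\]
In particular, $C_0Ta(h)$ controls $(h,t)$ for all $t$ at once.
\end{lemma}
\begin{proof}
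Let $Q\in\D_j$ and $C_0(TF)_Q\le\lambda=t2^j$. Only the cubes $S$ with $S^*\cap Q^*\ne\emptyset$ contribute to $h$ in $Q^*$. We divide them into three groups.

\emph{Coarse cubes.} Let $S\in\D_i$ with $i<j$. Then $F_S\le C\inf_Q\M_mF_i\le y\lambda2^{b(j-i)}$, where $y=C/C_0\le1$. By the definition of $F$,
\[a_S(h)\le y\lambda\,2^{(j-i)(b+\vartheta)/(1-\vartheta)}.\]
The wavelets of $S$ oscillate by at most $C2^{i-j}$ on $Q^*$, and $(b+\vartheta)/(1-\vartheta)<1$. Hence, for $C_0$ large, the sum over this group differs from a constant $c_Q$ by at most $\lambda$ on $Q^*$.

\emph{Fine cubes with small coefficients.} Let $S\in\D_i$ with $i\ge j$ and $a_S(h)\le\tau_i:=c\lambda2^{\kappa m'(i-j)}$. The sum over this group is $\Div\zeta_Q$, where $|\zeta_Q|\le C\sum_{i\ge j}2^{-i}\tau_i$. Since $\kappa m'<1$, this is at most $t/2$ for a suitable $c\le1$.

\emph{Fine cubes with large coefficients.} Now $a_S(h)>\tau_i$, and also $t2^i\ge\tau_i$. Therefore
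\[F_S\ge a_S(h)^{1-\vartheta}\tau_i^\vartheta\ge a_S(h)^{1/m}\tau_i^{1/m'},\]
that is, $a_S(h)\le\tau_i^{1-m}F_S^m$. The mean over $Q^*$ of the absolute value of the sum over this group is thus at most
\[C\lambda^{1-m}\sum_{i\ge j}2^{\kappa m(j-i)}\inf_Q(\M_mF_i)^m\le C\lambda^{1-m}(TF)_Q^m.\]
Let $g_Q$ be the sum over the first and third groups minus $c_Q$, and enlarge $C_0$ if necessary.
\end{proof}

\subsection{Local Estimates for the Minimizer}

\begin{theorem}\label{th:local}
There are constants $0<\e<\frac12$ and $K$ with the following property. Let $h\in L_p$, $u=R_th$, and let $A$ control $(h,t)$. Call a cube $Q\in\D_j$ \emph{good} if $A_Q\le\e t2^j$. Let $P\in\D_n$ be good, put $c=\langle h\rangle_P$, and let $u^P$ be the truncation of $u-c$ to $[-Kt2^n,Kt2^n]$. Then:
\begin{enumerate}
\item For every $j>n$, $\displaystyle\sum_{Q\in\D_j,\,Q\subset P}|Du^P|(Q^*)\le Ct4^n|P|$.
\item Let $Q\in\D_j$, $Q\subsetneq P$, and $\lambda=t2^j$. If all dyadic $Q'$ with $Q\subsetneq Q'\subset P$ are good, then
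\[\avg_{Q^*}|u-c-u^P|\le C\lambda\big(4^{n-j}+((TA)_Q/\lambda)^m\big).\]
\item $|u(x)-c|\le Kt2^n$ for almost every $x\in P$ such that all dyadic subcubes of $P$ containing $x$ are good.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P=Q_n\supset\dots\supset Q_j=Q$ be a chain with $Q_i\in\D_i$, in which $Q_n,\dots,Q_{j-1}$ are good. Put $\lambda_i=t2^i$ and, for $n\le i<j$, put $e_i=(A_{Q_i}/\lambda_i)^m\le\e$.

Testing the decomposition of Definition \ref{def:control} with $\xi_{Q_i}$ and $\xi_{Q_{i+1}}$ shows that both $\langle h\rangle_{Q_i}$ and $\langle h\rangle_{Q_{i+1}}$ are within $C\lambda_i$ of $c_{Q_i}$. Summing a geometric series, we get $|c_{Q_i}-c|\le C\lambda_i$.

Choose $\omega_i\in C^1_0(Q_i^*)$ with $0\le\omega_i\le1$ and $|\nabla\omega_i|\le C2^i$, equal to one on $S^*$ for every dyadic $S\subsetneq Q_i$. Since $\Div\zeta_{Q_i}\in L_1(Q_i^*)$ and $\omega_i\beta(u)$ is a bounded BV function, mollification gives
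\[\Big|\int\omega_i\beta(u)\,\Div\zeta_{Q_i}\Big|\le\frac t2\int\omega_i|D\beta(u)|+\frac t2\int|\beta(u)||\nabla\omega_i|.\]
Inserting the decomposition of $h$ into (\ref{energy}), we obtain
\begin{equation}\label{cacc}
\frac t2\int\omega_i|D\beta(u)|+\int\omega_i(u-c)\beta(u)\le C\lambda_i\Big(\int_{Q_i^*}|\beta(u)|+\|\beta\|_{L_\infty}e_i|Q_i|\Big).
\end{equation}
Here $C$ does not depend on $\e$ or $K$.

Let $E=\{|u-c|>K\lambda_n\}$ and $\mu_i=|E\cap Q_i^*|/|Q_i|$. Taking $\beta(u)={\rm sign}(u-c)\chi_E$ in (\ref{cacc}) yields
\begin{equation}\label{two}
\int_{E\cap Q_{i+1}^*}|u-c|\le C\lambda_i|Q_i|(\mu_i+e_i),\qquad|\omega_i\beta(u)|_{\BV}\le C2^i|Q_i|(\mu_i+e_i).
\end{equation}
The first inequality, with $i=n$, gives $\mu_{n+1}\le C_1/K$. The second, with the Sobolev embedding of $\BV(Q_i^*)$ into $L_{1+1/d}$, gives
\[\mu_{i+1}\le C_1(\mu_i+e_i)^{1+1/d}.\]
Fix $\e$ so that $C_1(2\e)^{1/d}\le4^{-m}$, and then fix $K$ so that $C_1/K\le\e$. By induction, $\mu_i\le\e$ for $n<i\le j$, and $\mu_{i+1}\le4^{-m}(\mu_i+e_i)$ for $n<i<j$.

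In particular $|E\cap Q_j|\le\frac12|Q_j|$. Letting $j\to\infty$, we get 3 from the Lebesgue density theorem.

The recursion also gives
\[\mu_{j-1}+e_{j-1}\le C4^{m(n-j)}+C\sum_{i=n}^{j-1}4^{m(i-j)}e_i.\]
We have $4^{m(i-j)}e_i=(2^{i-j}A_{Q_i}/\lambda)^m$ and $\sum_{i<j}2^{i-j}A_{Q_i}\le(TA)_Q$. So 2 follows from the first inequality in (\ref{two}) with $i=j-1$.

Finally, take $i=n$ and $\beta(u)=u^P$ in (\ref{cacc}). The second term on the left is nonnegative, so $\int\omega_n|Du^P|\le Ct4^n|P|$. The cubes $Q^*$, $Q\in\D_j$, have bounded overlap, and 1 follows.
\end{proof}

\begin{remark}
The iteration is De Giorgi's. It is a form of the density estimate for almost minimal sets \cite{Giusti}, which is applied to the level sets of (\ref{ROF}) in \cite{CDPP}. Here we allow the data to contain a term that is small only in the norm $\|\cdot\|_G$.
\end{remark}

The minimizer keeps edges, so it does have wavelet coefficients far below the amplitude $t2^j$. We now show that their total contribution is small.

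\begin{theorem}\label{th:leak}
Let $t_k=t_0r^k$ with $0<r<1$, where $k$ runs over any set of integers. Let $h_k\in L_p$, and let $A$ control all the pairs $(h_k,t_k)$. For $0<\delta\le\frac12$ put
\[L^\delta_j:=\sum_k\delta t_k2^j\,\chi_{\{a_j(R_{t_k}h_k)>\delta t_k2^j\}}.\]
Then $\|L^\delta\|\le C(1-r)^{-1}\delta^\eta\|A\|$.
\end{theorem}
\begin{proof}
Consider a pair $(k,Q)$, $Q\in\D_j$, that contributes to $L^\delta_j$. Thus $a_Q(u)>\delta\lambda$, where $u=R_{t_k}h_k$ and $\lambda=t_k2^j$. Let $c_0>0$ be a small constant.

\emph{Case 1: $(TA)_Q>c_0\delta^{1/m}\lambda$.} Then $\delta\lambda\le c_0^{-1}\delta^{1/m'}(TA)_Q$. Summing a geometric series in $k$, we see that these pairs contribute at most $C(1-r)^{-1}\delta^{1/m'}(TA)_j$. By Lemma \ref{lem:seq}, this has the required norm.

\emph{Case 2: $(TA)_Q\le c_0\delta^{1/m}\lambda$.} If $c_0\le\e/4$, the parent of $Q$ is good for $t=t_k$. Let $P\in\D_n$ be any strict ancestor of $Q$ such that all $Q'$ with $Q\subsetneq Q'\subset P$ are good, and put $\nu=j-n\ge1$. For $c_0$ small, (\ref{coef}) and part 2 of Theorem \ref{th:local} give
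\begin{equation}\label{split}
\tfrac34\delta\lambda\le C_2\lambda4^{-\nu}+a_Q(u^P).
\end{equation}
Since $|u^P|\le K\lambda2^{-\nu}$, this forces $2^\nu\le C/\delta$. Hence there is a largest such $P$, and we assign $(k,Q)$ to it. Its parent $\hat P$ is not good, so
\begin{equation}\label{parent}
t_k2^n\le CA_{\hat P}.
\end{equation}

Let $E(P,k,\nu)$ be the union of the cubes $Q\in\D_{n+\nu}$ for which $(k,Q)$ is assigned to $P$. We claim that
\begin{equation}\label{density}
|E(P,k,\nu)|\le C\min\{1,(\delta4^\nu)^{-1}\}\,|P|.
\end{equation}
This is trivial if $\delta4^\nu\le4C_2$. Otherwise (\ref{split}) gives $a_Q(u^P)\ge\delta\lambda/2$, and (\ref{coef}) gives
\[|Q|\le C(\delta t_k4^j)^{-1}|Du^P|(Q^*).\]
Summing over $Q$ and using part 1 of Theorem \ref{th:local}, we get (\ref{density}).

Now put
\[H^\nu_n:=\sum_{P\in\D_n}\sum_kt_k2^n\chi_{E(P,k,\nu)}.\]
By Minkowski's inequality, (\ref{parent}) and (\ref{density}),
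\[\big(\avg_P(H_n^\nu)^{1/b}\big)^b\le C(1-r)^{-1}\min\{1,(\delta4^\nu)^{-b}\}A_{\hat P}.\]
The pairs of Case 2 contribute $\sum_\nu\delta2^\nu H^\nu_{j-\nu}$ to $L^\delta_j$. By Lemma \ref{lem:seq} and (\ref{shift}), the norm of this sequence is at most
\[C(1-r)^{-1}\|A\|\sum_{2\le2^\nu\le C/\delta}\delta\,2^{\nu(1+s_1)}\min\{1,(\delta4^\nu)^{-b}\}.\]
The summand increases up to $2^\nu=\delta^{-1/2}$ and is monotone afterwards. It is therefore at most $C(\delta^{(1-s_1)/2}+\delta^{b-s_1})$. There are at most $C\log(1/\delta)$ terms, so the sum is at most $C\delta^\eta$.
\end{proof}

From now on, sums over $\delta$ run through $\frac12,\frac14,\frac18,\dots$. Since $\min(a,\lambda)\le\sum_\delta\delta\lambda\chi_{\{a>\delta\lambda\}}$, we have
\begin{equation}\label{layers}
\sum_k\min\{a_j(R_{t_k}h_k),\,t_k2^j\}\le\sum_\delta L_j^\delta.
\end{equation}

\section{Multiscale Decompositions}

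Let $f\in L_p$ and $t_k=t_0r^k$, where $t_0>0$ and $0<r<1$. Unless we say otherwise, constants may now depend on $r$. They never depend on $t_0$ or $f$. Each of the three decompositions applies $R_{t_k}$ to certain data $h_k$.
\begin{description}
\item[Telescoping:] For $k\in\Z$, let $h_k=f$, $u_k=R_{t_k}f$ and $w_k=u_k-u_{k-1}$.
\item[Hierarchical:] Let $h_0=f$. For $k\ge0$, let $w_k=R_{t_k}h_k$ and $h_{k+1}=h_k-w_k$.
\item[Bregman:] Let $h_0=f$ and $u_{-1}=0$. For $k\ge0$, let $u_k=R_{t_k}h_k$, $w_k=u_k-u_{k-1}$ and $h_{k+1}=f+r(h_k-u_k)$.
\end{description}
For $f\in L_2$, the last scheme minimizes $\frac12\|f-u\|_{L_2}^2$ plus $t_{k+1}$ times the Bregman distance to $u_k$, taken with the subgradient $(h_k-u_k)/t_k$.

In the two iterative schemes, $w_0=R_{t_0}f$ is the coarse part and the \emph{details} are the $w_k$ with $k\ge1$. In the telescoping scheme every $w_k$ is a detail. We write $\sum'$ for a sum over the details. Lemma \ref{lem:energy} gives
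\begin{equation}\label{Gbounds}
\begin{array}{ll}
\|h_k-f\|_G\le t_k,\quad\|f-u_k\|_G\le2t_k&\text{(telescoping, Bregman)},\\[2pt]
\|h_{k+1}\|_G\le t_k&\text{(hierarchical)}.
\end{array}
\end{equation}
So every detail satisfies $\|w_k\|_G\le Ct_k$. Also $f=\sum w_k$ in the sense of distributions and for each wavelet coefficient. In the telescoping case this uses $\|R_tf\|_{L_p}\to0$ as $t\to\infty$.

\begin{definition}[Regrouped Details]
For $j\in\Z$,
\[W_j:={\sum_k}'\,|w_k|\,\chi_{\{2^j\le|w_k|/t_k<2^{j+1}\}}.\]
\end{definition}

The nonzero terms of $W_j(x)$ are comparable to distinct members of a geometric sequence. Hence, pointwise,
\begin{equation}\label{regroup}
\sum_j(2^{js}W_j)^q\approx{\sum_k}'\,t_k^{-sq}|w_k|^{(1+s)q}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $w_k$ be a detail, $Q\in\D_j$, $\lambda=t_k2^j$ and $\theta>0$. Then
\[\avg_{Q^*}(|w_k|-\theta\lambda)_+\le C_\theta\lambda^{1-m}(TW)_Q^m.\]
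\end{lemma}
\begin{proof}
Where $2^i\le|w_k|/t_k<2^{i+1}$, we have $|w_k|\le(\lambda2^{i-j})^{1-m}W_i^m$. Only the indices with $2^{i+1-j}>\theta$ contribute. Average over $Q^*$, sum over these $i$, and use $\kappa<1/m'$.
\end{proof}

\begin{lemma}\label{lem:upper}
In any of the three schemes, suppose that $A$ controls all the pairs $(h_k,t_k)$. Then
\[\|W\|\le C\|A\|\qquad\text{and}\qquad\Big\|{\sum_k}'a(w_k)\Big\|\le C\|A\|.\]
In the hierarchical scheme only the pairs with $k\ge1$ are needed.
\end{lemma}
\begin{proof}
Let $w_k$ be a detail. Suppose that $A_i(x)\le\e t_k2^i$ for all $i\ge n$, and let $P\in\D_n$ contain $x$. We apply part 3 of Theorem \ref{th:local}, discarding a null set of points $x$.

In the telescoping and Bregman schemes it applies to both $u_k$ and $u_{k-1}$, and $|\langle h_k-h_{k-1}\rangle_P|\le Ct_k2^n$ by (\ref{Gbounds}). In the hierarchical scheme it applies to $w_k$, and $|\langle h_k\rangle_P|\le Ct_k2^n$. In every case $|w_k(x)|\le Ct_k2^n$.

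Consequently there is a fixed $\nu$ such that $|w_k(x)|\ge t_k2^j$ implies $A_i(x)>\e t_k2^i$ for some $i\ge j-\nu$. Summing over $k$ gives
\[W_j\le C\sum_{i\ge j-\nu}2^{j-i}A_i\quad\text{almost everywhere}.\]
Since $s_0>-1$, the first estimate follows from (\ref{shift}).

By (\ref{coef}), $a_j(w_k)\le Ct_k2^j$. Moreover $w_k$ is either $R_{t_k}h_k$ or the difference of two consecutive such functions. Hence $\sum'_ka_j(w_k)$ is at most a constant times the left side of (\ref{layers}). The second estimate now follows from Theorem \ref{th:leak}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $Z=\dot B^s_{p,q}(\R^d)$ or $Z=\dot F^s_{p,q}(\R^d)$, where $1<p,q<\infty$ and $s$ satisfies {\rm(\ref{range})}. For every $0<r<1$ and every $f\in L_p$, the telescoping decomposition has the following properties.
\begin{enumerate}
\item $\|f\|_Z\approx\|W\|_z$. In particular, one side is finite if and only if the other is.
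\item If $\|f\|_Z<\infty$, then $\sum_kw_k$ converges unconditionally to $f$ in $Z$, and $\|\sum_k\gamma_kw_k\|_Z\le C\sup_k|\gamma_k|\,\|f\|_Z$ for all bounded sequences $(\gamma_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:control} and \ref{lem:seq}, the family $A=C_0Ta(f)$ controls all the pairs $(f,t_k)$, and
\begin{equation}\label{Abound}
\|A\|\le C\|a(f)\|.
\end{equation}
Lemma \ref{lem:upper} and Theorem \ref{th:wav} give $\|W\|_z\le C\|f\|_Z$ and $\|\sum_ka(w_k)\|_z\le C\|f\|_Z$. For a finite set $I$ we have $a(f-\sum_{k\in I}w_k)\le\sum_{k\notin I}a(w_k)$. So 2 follows by dominated convergence.

It remains to bound $\|f\|_Z$. Fix $0<\delta\le\frac12$ and a cube $Q\in\D_j$ with $\alpha:=a_Q(f)>0$. By (\ref{coef}) and (\ref{Gbounds}), $a_Q(f-u_k)\le C_3t_k2^j$ for some $C_3\ge1$. Let $k_0$ and $k_1$ be the least indices with
\[\delta t_{k_0}2^j\le\alpha/3,\qquad C_3t_{k_1}2^j\le\alpha/3.\]
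Then $0\le k_1-k_0\le C_\delta$ and
\[\tfrac23\alpha\le a_Q(u_{k_0})+\sum_{k_0<k\le k_1}a_Q(w_k).\]

If $a_Q(u_{k_0})>\alpha/3$, then on $Q$ we have $L_j^\delta\ge\delta t_{k_0}2^j\ge r\alpha/3$.

Otherwise $a_Q(w_k)\ge c_\delta\alpha$ for some $k_0<k\le k_1$. For this $k$, the number $\lambda=t_k2^j$ is comparable to $\alpha$, with constants depending on $\delta$. By (\ref{coef}), $\avg_{Q^*}|w_k|\ge2\theta\lambda$ for some $\theta=\theta(\delta)>0$. Lemma \ref{lem:tail} then gives $\lambda\le C_\delta(TW)_Q$.

Thus $a(f)\le3r^{-1}L^\delta+C_\delta TW$. By Theorem \ref{th:leak} and (\ref{Abound}),
\begin{equation}\label{absorb}
\|a(f)\|\le C\delta^\eta\|a(f)\|+C_\delta\|W\|,
\end{equation}
uniformly over all weights satisfying (\ref{weight}). Take
\[\sigma_j=\min\{2^{js},N2^{js_0},N2^{js_1}\}.\]
This weight satisfies (\ref{weight}) and is summable. Since $\|a_j(f)\|_{L_p}\le C\|f\|_{L_p}$, the norm $\|a(f)\|$ is finite. Choose $\delta$ with $C\delta^\eta\le\frac12$. Then $\|a(f)\|\le C\|W\|_z$, and we let $N\to\infty$.
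\end{proof}

For $Z=\dot F^s_{p,q}$, part 1 and (\ref{regroup}) give the formula in the abstract. The case $q=2$ is that of the fractional Sobolev spaces $\dot H^s_p$. For $p=q$ the formula involves only Lebesgue norms.

\begin{corollary}\label{cor}
Let $\frac1p-1<s<\frac1p$, $\rho=p(1+s)$ and $f\in L_p$. Then $\|f\|_{\dot B^s_{p,p}}^p\approx\sum_kt_k^{-sp}\|w_k\|^\rho_{L_\rho}$. This quantity is equivalent to
\[\int_0^\infty t^{-sp}\|f-R_tf\|_{L_\rho}^\rho\frac{dt}t\quad\text{if }s>0,\qquad\int_0^\infty t^{-sp}\|R_tf\|_{L_\rho}^\rho\frac{dt}t\quad\text{if }s<0.\]
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{th:main} together with (\ref{regroup}). Note that $\rho>1$, $f-u_k=\sum_{l>k}w_l$ and $u_k=\sum_{l\le k}w_l$. By the triangle inequality and the discrete Hardy inequality, we may therefore replace $w_k$ by $f-u_k$ if $s>0$, and by $u_k$ if $s<0$. Now integrate over $r<t_0<1$ against $dt_0/t_0$.
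\end{proof}

\begin{remark}
The closest earlier results are those of Cohen, DeVore, Petrushev and Xu \cite{CDPX}, who showed that Haar thresholding nearly minimizes (\ref{ROF}) in the plane, and of Cohen, Dahmen, Daubechies and DeVore \cite{CDDD}, who identified interpolation spaces between $\BV$ and Besov spaces. For $\rho=2$ and $s>0$, Corollary \ref{cor} restates their identification of $(L_2,\BV)_{s,p}$. Its case $s<0$ is closely related to the dual of their theorem. Those results concern the value of a K-functional. Theorem \ref{th:main} requires local information about the exact minimizers, and its proof does not use \cite{CDPX,CDDD}. Exact orthogonal decompositions are known under special structural conditions, which hold for instance in one dimension \cite{BGMEC,BBCN}.
\end{remark}

We turn to the iterative schemes.

\begin{theorem}\label{th:iter}
Let $Z$ be as in Theorem \ref{th:main}, and let $f\in L_p$.
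\begin{enumerate}
\item For every $0<r<1$, the hierarchical decomposition satisfies $\|f-w_0\|_Z\le C\|W\|_z$. If $\|W\|_z<\infty$, then $\sum_{k\ge1}w_k$ converges unconditionally to $f-w_0$ in $Z$.
\item There is $r_0=r_0(d,s,p,q)>0$ such that, for $r\le r_0$, both the hierarchical and the Bregman decompositions satisfy
\[\|f\|_Z\approx\|w_0\|_Z+\|W\|_z.\]
If this is finite, then $\sum_{k\ge0}w_k$ converges unconditionally to $f$ in $Z$.
\item If $Z=\dot B^s_{2,q}$ with $0<s<\frac12$, in particular if $Z=\dot H^s$, then the conclusions of 2 hold for the hierarchical decomposition for every $0<r<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By part 2 of Theorem \ref{th:main}, we always have $\|w_0\|_Z\le C\|f\|_Z$. As in that theorem, unconditional convergence follows once $\|\sum'a(w_k)\|_z<\infty$.

\smallskip\noindent
1. Choose $N$ with $r^N\le\frac12$. For $k\ge1$,
\[h_k=(w_k+\dots+w_{k+N})+h_{k+N+1},\]
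and the last term is $\Div\zeta$ with $|\zeta|\le t_k/2$. In Definition \ref{def:control} take $c_Q=0$ and $g_Q=w_k+\dots+w_{k+N}$. Apply Lemma \ref{lem:tail} to each summand with $\theta=1/(N+1)$. It shows that $C\,TW$ controls $(h_k,t_k)$ for all $k\ge1$. Lemma \ref{lem:upper} now gives $\|\sum'a(w_k)\|_z\le C\|W\|_z$, which proves 1.

\smallskip\noindent
2. Let $r\le\frac12$. We first construct a family $A$ that controls all the pairs $(h_k,t_k)$ and satisfies (\ref{Abound}). In this construction the constants do not depend on $r$. Let $L^{\delta,k}$ be the sequence of Theorem \ref{th:leak} formed from the indices $0,\dots,k-1$. We claim that in both schemes
\begin{equation}\label{boot}
F_j(h_k,t_k)\le2a_j(f)+Cr^\vartheta\sum_\delta\delta^{-\vartheta}L_j^{\delta,k}.
\end{equation}

In the Bregman scheme, $h_k=f+\sum_{0\le l<k}r^{k-l}(f-u_l)$. By (\ref{coef}) and (\ref{Gbounds}),
\[a_j(f-u_l)\le a_j(f)+C\min\{a_j(u_l),t_l2^j\}.\]
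So (\ref{layers}) gives $a_j(h_k)\le2a_j(f)+Cr\sum_\delta L_j^{\delta,k}$, which implies (\ref{boot}).

In the hierarchical scheme, $a_j(h_{l+1})$ is bounded both by $a_j(h_l)+a_j(w_l)$ and by $Ct_l2^j$. Hence $a_j(h_{l+1})\le a_j(h_l)+C\min\{a_j(w_l),t_l2^j\}$, and (\ref{layers}) gives
\[a_j(h_k)\le a_j(f)+C\sum_\delta L_j^{\delta,k}.\]
The function $\pi(y)=\min\{y,y^{1-\vartheta}(t_k2^j)^\vartheta\}$ is increasing and concave and vanishes at zero, so it is subadditive. Wherever $L_j^{\delta,k}$ is nonzero, it is at least $\delta t_{k-1}2^j$. Therefore $\pi(L_j^{\delta,k})\le(r/\delta)^\vartheta L_j^{\delta,k}$. This proves (\ref{boot}).

Let $A^k$ be $C_0T$ applied to the right side of (\ref{boot}). These families increase with $k$. By Lemma \ref{lem:control}, $A^k$ controls $(h_l,t_l)$ for all $l\le k$. We have $\|A^0\|\le C\|a(f)\|$. Since $\vartheta<\eta$, Theorem \ref{th:leak} gives
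\[\|A^k\|\le C\|a(f)\|+Cr^\vartheta\|A^{k-1}\|.\]
Choose $r_0$ with $Cr_0^\vartheta\le\frac12$. For $r\le r_0$, induction and monotone convergence show that $A=\sup_kA^k$ satisfies (\ref{Abound}), for every weight obeying (\ref{weight}).

Lemma \ref{lem:upper} now gives $\|W\|_z\le C\|f\|_Z$ and the unconditional convergence. For the hierarchical scheme the reverse estimate is part 1. For the Bregman scheme we repeat the proof of (\ref{absorb}), with $k_0$ and $k_1$ the least nonnegative indices having the stated properties. The only new case is $k_0=0$ with $a_Q(u_0)>\alpha/3$. It adds the term $3\|a(w_0)\|$ to the right side of (\ref{absorb}), and we conclude as before.

\smallskip\noindent
3. By part 1, it suffices to prove $\|W\|_z\le C\|f\|_Z$. It follows from (\ref{EL}) that
\[\|R_th-R_t\tilde h\|_{L_2}^2+\|(h-R_th)-(\tilde h-R_t\tilde h)\|_{L_2}^2\le\|h-\tilde h\|_{L_2}^2.\]
Since $R_t$ commutes with translations, telescoping gives
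\[\sum_k\|w_k(\cdot+y)-w_k\|_{L_2}^2\le\|f(\cdot+y)-f\|_{L_2}^2.\]
Let $\phi$ be a standard mollifier of radius $C_42^{-j}$. For $k\ge1$ we have $\|w_k\|_G\le Ct_k$, so $|w_k*\phi|\le t_k2^{j-1}$ if $C_4$ is large. Hence $|w_k|\le2|w_k-w_k*\phi|$ wherever $|w_k|\ge t_k2^j$. It follows that
\[\|W_j\|_{L_2}^2\le C\sum_{k\ge1}\|w_k-w_k*\phi\|_{L_2}^2\le C\sup_{|y|\le C_42^{-j}}\|f(\cdot+y)-f\|_{L_2}^2.\]
The description of $\dot B^s_{2,q}$, $0<s<1$, by the modulus of continuity finishes the proof.
\end{proof}

\begin{remark}
Convergence of the hierarchical decomposition in $L_2$ is due to Tadmor, Nezzar and Vese \cite{TNV} under a smoothness assumption, and to Wang \cite{Wang} without it. Extensions and bounds for the residual are in \cite{MNR,LRV,KRW}. The comparison of $w_k$ with its mollification in part 3 follows Ledoux's approach to improved Sobolev inequalities \cite{Ledoux}. We do not know whether the restriction $r\le r_0$ in part 2 can be removed in general.
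\end{remark}

\section{Sharpness of the Range}

We consider the telescoping decomposition, with $s>-1$. The three examples below show that the inequality
\begin{equation}\label{lower}
\|f\|_Z\le C\|W\|_z\qquad(f\in L_p)
\end{equation}
fails whenever (\ref{range}) fails.

We use the following observation. If $f$ is bounded and vanishes outside a bounded convex set $S$, then $|R_tf|\le\|f\|_{L_\infty}\chi_S$. Indeed, neither truncation nor multiplication by $\chi_S$ increases either term in (\ref{ROF}). For functions of one variable, $\varphi$ denotes the one-dimensional marginal of the kernel of Section 2, which is a kernel of the same type.

\begin{example}
If $s\ge1/p$, then (\ref{lower}) fails for $f=\chi_B$, where $B$ is the unit ball.
\end{example}
\begin{proof}
We have $R_tf=(1-dt)_+\chi_B$, see \cite{ACM,Meyer}. On $B$, the ratio $|w_k|/t_k$ takes at most two nonzero values, and $w_k=0$ for $t_k\ge1/d$. So $\|W\|_z<\infty$. On the other hand, for small $\tau$ we have $|\varphi_\tau*f|\ge c$ on a shell whose width and distance from $\partial B$ are fixed multiples of $\tau$. Hence $\|f\|_Z=\infty$.
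\end{proof}

\begin{example}
If $s\le1/p-1$, then (\ref{lower}) fails for $f=\chi_S$, where $S=(0,1)\times(0,N)^{d-1}$ and $N$ is large.
\end{example}
\begin{proof}
Integration in $x_1$ gives $\int f\phi\le|\phi|_{\BV}$ for $\phi\in L_2$. Hence $w_k=0$ for $t_k\ge1$. Since also $|w_k|\le2\chi_S$, we get $W_j\le C\min(1,2^j)\chi_S$. As $-1<s<0$, it follows that $\|W\|_z\le CN^{(d-1)/p}$.

By Fatou's lemma, $\liminf_N N^{-(d-1)/p}\|f\|_Z\ge c\|\chi_{(0,1)}\|_{Z(\R)}$. For large $\tau$ we have $|\varphi_\tau*\chi_{(0,1)}|\ge c/\tau$ on an interval $(c_1\tau,c_2\tau)$. So the last norm is infinite.
\end{proof}

\begin{example}
Let $Z=\dot F^s_{p,q}$ and $1/p-1<s<1/p$. If $s\ge1/q$ or $s\le1/q-1$, then (\ref{lower}) fails for suitable sums of step functions.
\end{example}
\begin{proof}
Suppose that (\ref{lower}) holds. Let $\gamma=1/\Lambda$, where $\Lambda\ge6$ is an even integer. Let $g$ be the 1-periodic function equal to $1$ on $(-\gamma,\gamma)$, to $-1$ on $(\frac12-\gamma,\frac12+\gamma)$, and to $0$ on the rest of a period. The function $y(x)=-\gamma^{-1}\int_0^xg$ satisfies $|y|\le1$, and at each jump of $g$ it equals the sign of the jump.

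Take a large integer $L\equiv1\pmod\Lambda$. Then $x\mapsto Lx$ fixes the jump points of $g$ modulo one. For $1\le l\le n$ put
\[g_l=L^{-ls}g(L^l\cdot),\qquad\tau_l=\gamma L^{-l(1+s)},\qquad\theta_l(t)=\min\Big\{1,\frac{(t-\sum_{l<i\le n}\tau_i)_+}{\tau_l}\Big\}.\]
Let $U_t=\sum_l(1-\theta_l(t))g_l$ and $\zeta_t=\sum_l\theta_l(t)\tau_l\,y(L^l\cdot)$. Then $U_0-U_t=-\zeta_t'$ and $|\zeta_t|\le t$, and $\zeta_t$ vanishes on $\Z$. If $\theta_l(t)<1$, then $\theta_i(t)=0$ for $i<l$ and $\sum_i\theta_i(t)\tau_i=t$. In that case $\zeta_t$ equals $t$ times the sign of the jump at every jump of $g_l$.

\emph{Reduction to one variable.} Let $S=(0,N)^d$ with $N$ an integer. Put $f=U_0(x_1)\chi_S$, $\tilde u=U_t(x_1)\chi_S$ and $\tilde v=f-\tilde u$. Below, $C'$ may depend on $n,L,\gamma$, but not on $N$. The properties of $\zeta_t$ give
\[\int\tilde v\phi\le t|\phi|_{\BV}\quad(\phi\in L_2),\qquad\int\tilde v\tilde u\ge t|\tilde u|_{\BV}-C'tN^{d-1}.\]
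With $u=R_tf$ and $v=f-u$, these inequalities and (\ref{EL}) imply
\[\|u-\tilde u\|_{L_2}^2=\int(\tilde v-v)(u-\tilde u)\le C'tN^{d-1}.\]
Moreover $|w_k|\le C'\chi_S$, and $w_k=0$ for $t_k\ge\sum_l\tau_l$. From $\|v\|_{L_2}^2\le2t|f|_{\BV}$ we get $\|w_k\|_{L_2}^2\le C't_kN^d$. Hence
\[N^{-d/p}\big\|t_k^{-s}|w_k|^{1+s}\big\|_{L_p}\le C't_k^{\min\{1/p,\,(1+s)/2\}-s},\]
and the exponent is positive. We may therefore divide (\ref{lower}) by $N^{d/p}$, use (\ref{regroup}), and let $N\to\infty$ term by term. With Fatou's lemma on the left, we get
\begin{equation}\label{per}
\Big\|\Big(\int_0^\infty\frac{|\varphi_\tau*U_0|^q}{\tau^{sq}}\frac{d\tau}\tau\Big)^{1/q}\Big\|_{L_p(0,1)}
\le C\Big\|\Big(\sum_k\frac{|U_{t_k}-U_{t_{k-1}}|^{(1+s)q}}{t_k^{sq}}\Big)^{1/q}\Big\|_{L_p(0,1)}.
\end{equation}

\emph{Separation of scales.} For $L$ large, each difference $U_{t_k}-U_{t_{k-1}}$ involves at most two of the $g_l$. The coefficient of $g_l$ is at most $t_{k-1}/\tau_l$, and it vanishes unless $t_k\le2\tau_l$. So the sum on the right of (\ref{per}) is at most $C\gamma^{-sq}\sum_l|g(L^lx)|$.

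On the left, fix $J>1$ and keep only the ranges $1/J\le L^l\tau\le J$. In the $l$th range, $\tau^{-s}\varphi_\tau*g_i$ vanishes for $i>l$ once $L$ is large, by the support of $\hat\varphi$. For $i<l$ its supremum over that range tends to zero in measure as $L\to\infty$, because $\varphi$ has mean zero and decays rapidly. Put
\[\Gamma:=\int_{1/J}^J\tau^{-sq}|\varphi_\tau*g|^q\,\frac{d\tau}\tau.\]
As $L\to\infty$, the point $(Lx,\dots,L^nx)$ becomes uniformly distributed modulo one. So (\ref{per}) gives
\[\Big\|\Big(\sum_{l=1}^n\Gamma(x_l)\Big)^{1/q}\Big\|_{L_p((0,1)^n)}\le C\gamma^{-s}\Big\|\Big(\sum_{l=1}^n|g(x_l)|\Big)^{1/q}\Big\|_{L_p((0,1)^n)}.\]
Divide by $n^{1/q}$, apply the law of large numbers, and then let $J\to\infty$:
\[\int_0^\infty\tau^{-sq}\|\varphi_\tau*g\|_{L_q(0,1)}^q\frac{d\tau}\tau\le C\gamma^{1-sq},\]
with $C$ independent of $\gamma$.

If $s\ge1/q$, the left side is infinite because $g$ has jumps. If $s\le1/q-1$, we use $\|\varphi_\tau*g\|_{L_q(0,1)}^q\ge c\gamma^q\tau^{1-q}$ for $C\gamma<\tau<c$. The left side is then at least $c\gamma^{1-sq}\log(1/\gamma)$, which is a contradiction for small $\gamma$.
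\end{proof}

\begin{remark}
Thus, for $s>-1$, part 1 of Theorem \ref{th:main} holds if and only if (\ref{range}) holds. The same condition describes when the Haar system is an unconditional basis of $B^s_{p,q}$ or $F^s_{p,q}$. See Triebel \cite{Triebel}, and Seeger and Ullrich \cite{SU} for the necessity of the conditions on $q$. The latter work suggested superposing many scales in the last example.
\end{remark}

\end{document}
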